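# Bare majorities and the correlations between hidden units in wide committee machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tree COMMITTEE machine with an odd number $K$ of sign units and spherical couplings, storing Gaussian inputs with random outputs. Solutions are drawn uniformly, and the number of inputs tends to infinity at fixed $K$. Replica symmetry predicts that at saturation more than half of the patterns are stored by a majority of a single vote. We prove, without any replica ansatz, that this fraction is at most $C(1+1/\alpha)/\ln K$ at every load $\alpha$ below the capacity, which we define by the divergence of the Gardner entropy. The capacity is bounded away from zero uniformly in $K$, so the result covers the saturation limit. There the highest correlation coefficient of the hidden units vanishes as $K\to\infty$, whereas its replica symmetric value tends to $1/2$ in modulus. The relative corrections to the two lowest coefficients stay bounded away from zero.

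## I. Introduction

A COMMITTEE machine can store a pattern with any majority of its hidden units. How often each majority occurs is recorded by the correlation coefficients $c_1,\dots,c_K$. Engel [1] computed them near saturation for arbitrary $K$, assuming replica symmetry (RS). His result follows a rule of least adjustment: a pattern that is initially misclassified is corrected until it wins by one vote, and no further. Half of all patterns therefore accumulate at the decision boundary.

Replica symmetry breaking (RSB) changes the capacity of this machine considerably [2]. Malzahn and Engel [3] examined its effect on the correlations for $K=3$. In one-step RSB the fraction of bare majorities drops only from $0.875$ to $0.858$, and they concluded that RSB matters little for the $c_n$. For the PARITY machine they also suggested that continuous RSB might remove the $\delta$ peak in the field of a hidden unit.

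In the present paper we ask the corresponding question about the field of the *output* unit. Does the peak of bare majorities survive in a wide committee? We show that it does not: its weight is $O(1/\ln K)$. The RS correlation coefficients $c_1$, $c_2$ and $c_K$ are then wrong already at leading order.

Earlier results do not decide this. Counting internal representations as in [4] bounds the weight by $O(1/\alpha)$, with no decay in $K$. The rigorous bounds of [5] concern the capacity only. Continuous RSB has been worked out for networks with smooth or ReLU units [6,7], and in [6] a finite fraction of the patterns does lie on the decision boundary at saturation. The rigorous jamming laws of [8] are for a single perceptron.

The reason for the different behavior is that the vote of many sign units is a rough function of the couplings, with about $\ln K$ relevant scales. A pattern that ends at the boundary must be held there on most of these scales, by a force that is a nonnegative martingale. The strength of this force is limited by the information the couplings carry, and under that limit it survives $T$ scales with probability $O(1/T)$.

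We use Panchenko's description of multi-species overlaps [9,10], an entropy bound similar to that of Montanari and Zhou [11], and the control interpretation of the Parisi equation [12]. The reduction of a wide committee to one scalar field is known at the replica level [7,13]. Here it has to be established uniformly up to saturation.

## II. General results

Let $K\ge3$ be odd. Unit $k$ has a unit coupling vector $\mathbf J_k\in\mathbb R^{N/K}$, a local field $h_k=\mathbf J_k\cdot\boldsymbol\xi_k$ and an activity $\tau_k=\operatorname{sgn}h_k$. There are $M=\lfloor\alpha N\rfloor$ patterns with independent standard Gaussian inputs. Absorbing the random outputs into the inputs, we take all outputs to be $+1$. An internal representation (IR) $\tau$ is then legal if

$$S=K^{-1/2}\sum_k\tau_k>0 .$$

A bare majority is the case $S=K^{-1/2}$.

Let $Z$ be the normalized volume of the couplings that store all patterns. The capacity $\alpha_c(K)$ is the supremum of the loads at which the entropy stays finite, meaning that $\operatorname{Prob}(Z\ge e^{-C_0N})\to1$ for some $C_0>0$.

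For $\alpha<\alpha_c(K)$, draw a solution uniformly and average the distribution of the IR of a stored pattern over the inputs. We write $p$ for any limit point of this distribution as $N\to\infty$, and put $c_n=\sum_\tau p(\tau)\tau_1\cdots\tau_n$. Throughout, $A=1+1/\alpha$, and $C,c>0$ are universal constants that may change from line to line.

**Theorem.** *Let $K\ge3$ be odd and $0<\alpha<\alpha_c(K)$.*

*(a) If $\tau$ is legal and $\tau\le\tau'$ componentwise, then $p(\tau)\ge p(\tau')\ge2^{-K}$.*

*(b) For $K^{-1/2}\le\varepsilon<1$,*

$$p(S\le\varepsilon)\le\frac{CA}{\ln(1/\varepsilon)} .\tag{1}$$

*(c) There is a universal $\alpha_0>0$ with $\alpha_c(K)>\alpha_0$ for all odd $K\ge3$.*

Part (a) is proved in this section, part (b) in Sec. III B, and part (c) in Appendix B. We write $\gamma$ for the standard Gaussian measure, $\Phi$ for its distribution function, $g_u$ for the centered Gaussian density of variance $u$, and $D$ for relative entropy.

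We first describe the field distributions given by finitely many steps of RSB. The overlaps may differ between hidden units. A *cascade* consists of

- a nondecreasing step function $x$, equal to $x_i>0$ on $(t_{i-1},t_i]$, where $0=t_0<\dots<t_m=1$;
- continuous nondecreasing functions $q_k$ that go from $0$ to $1$, with $q_k(t)<1$ for $t<1$.

Time is parametrized so that $K^{-1}\sum_k\frac2\pi\arcsin q_k(t)=t$.

Under a reference law $P$, let the $X_k(t)$ be independent centered Gaussian martingales of variance $q_k(t)$, with filtration $\mathcal F_t$. Put $h=X(1)$. Set $\Psi_1=0$ if $S>0$ and $\Psi_1=-\infty$ otherwise, and define

$$\Psi_t=x_i^{-1}\ln E_P\big[e^{x_i\Psi_{t_i}}\,\big|\,\mathcal F_t\big],\qquad t_{i-1}\le t\le t_i .\tag{2}$$

This is a nonpositive, nondecreasing function of $X(t)$. With $x_0=0$, the law $Q$ of the cascade is given by

$$\frac{dQ}{dP}\Big|_{\mathcal F_t}=\exp\Big[x(t)\Psi_t-\sum_{t_i<t}(x_{i+1}-x_i)\Psi_{t_i}\Big].\tag{3}$$

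Under $Q$ the process $X_k$ has drift $x\,\partial_k\Psi\,dq_k$. Multiplying $x$ by a constant leaves $Q$ unchanged. Jensen's inequality gives, for $s\le t$,

$$\frac{dQ}{dP}\Big|_{\mathcal F_s}\ge e^{x(s)\Psi_s}\ge E_P\big[P(S>0|\mathcal F_t)^{x(s)/x(t)}\,\big|\,\mathcal F_s\big].\tag{4}$$

Let $h^\rho=\sqrt{1-\rho}\,h+\sqrt\rho\,z$, with $z$ an independent standard Gaussian vector. The link between cascades and the network is proved in Appendix A.

**Proposition.** *Let $0<\alpha<\alpha_c(K)$, $F:\{\pm1\}^K\to[0,1]$ and $\theta>0$. There is a cascade with $E_QF\ge\sum_\tau p(\tau)F(\tau)-\theta$ and*

$$D\big(\text{law of }h^\rho\text{ under }Q\,\big\|\,\gamma\big)\le A\ln(e/\rho),\qquad K^{-3}\le\rho\le1 .\tag{5}$$

Statements (a) and (b) are linear inequalities for $p$. It is therefore enough to prove them for every cascade obeying (5), and we fix one.

At $t=1$ the density (3) is $\Theta(S)W$, where $W\ge1$ is a nonincreasing function of the path. Given $h$, the path is $q_k(t)h_k$ plus an independent bridge, so $E_P[W|h]$ is nonincreasing in $h$. Integrating over orthants proves (a).

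We next draw consequences from (5). For levels $a_k\in[0,2]$ and for $0\le s<1$ define

$$U(h)=K^{-1/2}\sum_k\mathbf 1(h_k>a_k),\qquad O^s(h)=K^{-1/2}\sum_k\big[\mathbf 1(h_k\in I_k^s)-\gamma(I_k^s)\big],$$

where $I_k^s=(0,2\sqrt{1-q_k(s)}\,]$. Thus $O^s$ measures the excess of small positive fields. Up to a constant it is a difference of two functions of type $U$, and its variance under $\gamma$ is at most $C(1-s)$.

**Lemma 1.** *For $1/K\le\rho\le1$ and $1-s\ge K^{-1/2}$,*

$$E_Q|U(h)-U(h^\rho)|\le CA\rho^{1/5},\qquad E_QO^s\le CA(1-s)^{2/5}.\tag{6}$$

*Proof.* We use the entropy inequality $E_\mu G\le D(\mu\|\mu')+\ln E_{\mu'}e^G$.

Let $\rho_j=2^{-j}\rho$, ending at the first value $\rho'\le K^{-2}$. Generate $h^{\rho_j}$ from $h^{\rho_{j+1}}$ by adding noise. This pair has the same relative entropy as $h^{\rho_{j+1}}$.

Under $\gamma$, the difference $U(h^{\rho_j})-U(h^{\rho_{j+1}})$ is a sum of independent centered terms bounded by $K^{-1/2}$, with total variance at most $C\sqrt{\rho_j}$. Take for $G$ its modulus times $\rho_j^{-1/4}$. The mean modulus under $Q$ is then at most $CA\rho_j^{1/4}\ln(e/\rho_j)$, and the sum over $j$ is at most $CA\rho^{1/5}$.

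If $h_k$ and $h_k^{\rho'}$ lie on different sides of $a_k$, then either $|z_k|>\ln K$ or $|h_k^{\rho'}-a_k|\le C\ln K/K$. Taking for $G$ the number of units of the second kind gives $E_Q|U(h)-U(h^{\rho'})|\le CA\ln K/\sqrt K$. This proves the first bound.

For the second, use the first with $\rho=(1-s)^2$, and take $G=O^s(h^\rho)/\sqrt{1-s}$. ∎

Let $U_t$, $O^s_t$ and $V_t$ be the conditional $P$-expectations of $U$, $O^s$ and $S$ given $\mathcal F_t$. Our choice of time means that $E_P\langle V\rangle_t=t$, where $\langle\cdot\rangle$ is the quadratic variation. For $a_k=0$ we have $V_t=2U_t-\sqrt K$.

**Lemma 2.** *For $1-s\ge K^{-1/2}$,*

$$E_Q\sup_{t\ge s}|U_1-U_t|\le CA(1-s)^{2/5}.\tag{7}$$

*Moreover $E_P\langle O^s,V\rangle_t=\int_0^t\kappa_s$, where $0\le\kappa_s\le\frac12$, and $\kappa_s(t)\ge0.3$ for $t\ge s$.*

*Proof.* Write $q=q_k(t)$ and $u=1-q$. Under $Q$ the process $\pi_t=P(h_k>a|\mathcal F_t)$ has a nonnegative drift with mean $j_k(a,t)\,dq_k$, where

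$$j_k(a,t)=x(t)\,E_Q\big[g_u(X_k(t)-a)\,\partial_k\Psi_t\big].$$

Let $\chi_k$ indicate that the other $K-1$ votes are tied. Differentiating (2) level by level shows that, for $\mathcal F_t$-measurable $G$,

$$E_Q[G\,\partial_k\Psi_t]=\text{const}\cdot E_P[G\chi_kW\,|\,h_k=0].$$

Given $h_k=0$, the variable $X_k(t)$ has density $g_{qu}$. Given also $X_k(t)=z$, the path of $X_k$ is a fixed Gaussian process plus $z$ times a nonnegative function. Hence

$$j_k(a,t)=\int\omega(z)\,g_{qu}(z)\,g_u(z-a)\,dz$$

with $\omega\ge0$ nonincreasing.

For $a\ge0$ the ratio $g_u(z-a)/g_u(z)$ is nondecreasing. By Chebyshev's association inequality, $j_k(a,t)/j_k(0,t)$ is at most its value for constant $\omega$:

$$j_k(a,t)\le e^{-a^2/[2u(1+q)]}\,j_k(0,t).\tag{8}$$

For $a=2\sqrt{1-q_k(s)}$ and $t\ge s$ the factor is at most $1/e$. Put $\Delta_s=K^{-1/2}\sum_k\int_s^1j_k(0,t)\,dq_k$. Then $E_QO^s\ge(1-1/e)\Delta_s$, and (6) gives $\Delta_s\le CA(1-s)^{2/5}$. By (8), the total drift of $U_t$ on $[s,1]$ has mean at most $\Delta_s$.

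For the martingale part, let $\zeta_t=E_P[\pi_s(1-\pi_s)|\mathcal F_t]$ for $t\le s$, and $\zeta_t=\pi_t(1-\pi_t)$ afterwards. Then

$$d\zeta=\partial_k\zeta\,dX_k-\mathbf 1_{t>s}\,d\langle\pi\rangle,\qquad|\partial_k\zeta|\le\partial_k\pi,\qquad\zeta_1=0,\qquad\zeta_0\le\frac{\arccos q_k(s)}{2\pi}.$$

Taking $Q$-expectations and averaging over $k$ gives

$$E_Q[\langle U\rangle_1-\langle U\rangle_s]\le\tfrac14(1-s)+\Delta_0/\sqrt K\le CA(1-s).$$

Doob's inequality now yields (7).

Finally, $E_P[g_u(X_k-a)g_u(X_k)]$ is the integral above with constant $\omega$. So $2\kappa_s$ is a weighted average over $k$ of one minus the factor in (8). ∎

## III. The COMMITTEE machine with many hidden units

### A. Replica symmetry

In the saturation limit, RS leaves an initially legal IR unchanged and moves an illegal one to a bare majority [1,3]. Hence $S$ is distributed as $\max(S^0,K^{-1/2})$, where $S^0$ is the normalized sum of $K$ independent signs.

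For $K=3$ this gives $c_1=5/12$, $c_2=-1/6$ and $c_3=-3/4$, as in [3]. In general $ES=\sqrt K\,c_1$ and $ES^2=1+(K-1)c_2$, so that

$$\sqrt K\,c_1^{\rm RS}\to\frac1{\sqrt{2\pi}},\qquad Kc_2^{\rm RS}=-\frac12,\qquad c_K^{\rm RS}=\frac{(-1)^{(K-1)/2}}2+O(K^{-1/2}).\tag{9}$$

### B. Replica symmetry breaking

We first treat a single field, and then show that the vote of the committee behaves like one.

Let $\hat x$ be a positive nondecreasing step function and $r_*$ a final time. Put $v=r_*-r$ and $\Lambda(r)=\int_r^{r_*}\hat x$. Let $\psi(r,y)$ solve

$$\partial_r\psi+\tfrac12(\psi''+\hat x\,\psi'^2)=0,$$

with $\psi(r_*,y)=0$ for $y>0$ and $-\infty$ otherwise. Put $f=\psi'$, and let

$$dY=\hat x\,f(r,Y)\,dr+dB.\tag{10}$$

This is the one-dimensional version of (2) and (3). The force $f_r=f(r,Y_r)$ is a nonnegative martingale, with $df_r=f'\,dB$. Consequently

$$R(r,y):=E[Y_{r_*}|Y_r=y]=y+\Lambda f(r,y)\ge0 .$$

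On the last step of $\hat x$, the function $f$ is a rescaled inverse Mills ratio, which is decreasing and convex [14]. Both $f'$ and $f''$ solve homogeneous linear parabolic equations, with potentials $\hat xf'$ and $3\hat xf'$. By the maximum principle, $f'\le0\le f''$ at all times.

As in (4), $\hat x|\psi|\le-\ln\Phi(y/\sqrt v)$. Concavity of $\psi$ on $[-\sqrt v,\infty)$ then gives $\hat xf\le2/\sqrt v$ for $y\ge0$. Considering the last visit of $Y$ to the level $y_+$, we obtain

$$E\big[(Y_{r_*}-y_+)_+\,\big|\,Y_r=y\big]\le5\sqrt v.\tag{11}$$

So $R$ is convex in $y$ and lies in $[0,5\sqrt v]$ for $y\le0$. It follows that

$$\Lambda f\le y_-+5\sqrt v,\qquad|f'|\le\frac1\Lambda,\qquad|f'|\ge\frac1{2\Lambda}\ \text{ if }y\le-10\sqrt v.\tag{12}$$

**Lemma 3.** *Let $0<\varepsilon<1$, $T=\ln(1/\varepsilon)$ and $\mathcal I=\{r:\varepsilon^2\le v\le\varepsilon\}$. Start (10) at any point, at a time not later than $r_*-\varepsilon$. Then*

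$$\operatorname{Prob}(Y_{r_*}\le\varepsilon)\le\frac CT+\frac C{T^2}\int_{\mathcal I}E\big[(Y_r)_-^2\big]\frac{dr}{v^2}.\tag{13}$$

*Proof.* Let $\mathcal E=\{Y_{r_*}\le\varepsilon\}$ have probability $w$. Take $r\in\mathcal I$ and put $z=Y_r/\sqrt v$.

The drift is nonnegative. By the analogue of (3), the conditional density of $Y_{r_*}$ on the positive axis is at least that of the free Gaussian. For $z>-10$ we therefore have

$$\operatorname{Prob}(\mathcal E|Y_r)\le\Phi(1-z)\le C[\Phi(2-z)-\Phi(1-z)]\le C\operatorname{Prob}\big(\sqrt v<Y_{r_*}\le2\sqrt v\,\big|\,Y_r\big).$$

Integration gives $\int_{\mathcal I}\operatorname{Prob}(\mathcal E,\,Y_r>-10\sqrt v)\,dr/v\le C$.

Call $r\in\mathcal I$ *good* if this integrand is at most $w/8$. Either $w\le C/T$ and we are done, or the good times have measure at least $T/2$ with respect to $dr/v$.

Let $\ell(r)$ be the integral of $\Lambda^{-2}$ over the good times up to $r$, and let $\bar\ell$ be its final value. Fix a good $r$ and condition on $\mathcal E$. By Markov's inequality, with probability at least $1/2$ we have $Y\le-10\sqrt v$ on half of the $d\ell$-measure before $r$ and on half of that after $r$. By (12), $\langle f\rangle$ then gains at least $\ell/8$ before $r$ and at least $(\bar\ell-\ell)/8$ after $r$.

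A continuous nonnegative martingale started at $f_r$ accumulates quadratic variation $\lambda$ with probability at most $f_r/\sqrt\lambda$. This follows from time change and the reflection principle. Hence

$$\frac w2\le\frac{8\,E\big[f_r\langle f\rangle_r^{1/2}\big]}{\sqrt{\ell(\bar\ell-\ell)}}\le\frac{8\,Ef_r^2}{\sqrt{\ell(\bar\ell-\ell)}} .$$

Integrate over the good times and apply the Cauchy–Schwarz inequality:

$$\int\frac{\Lambda^2Ef_r^2}{v^2}\,dr\ge\frac w{16}\Big(\int\frac{dr}v\Big)^2\Big/\int\frac{d\ell}{\sqrt{\ell(\bar\ell-\ell)}}\ge\frac{wT^2}{64\pi}.$$

The first bound in (12) now gives (13). ∎

We turn to the proof of (1). Put

$$T=\ln(1/\varepsilon),\qquad d=\varepsilon^{15},\qquad\delta=d^L,\qquad\eta=\delta^{1/5},$$

where $L$ is a large universal constant. It suffices to prove

$$Q(S\le\varepsilon/2)\le CA/T\quad\text{when $\varepsilon$ is small, }A\le T\text{ and }K\ge\delta^{-7}.\tag{14}$$

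Indeed, (1) at a value $\varepsilon'\ge K^{-1/2}$ follows from (14) with $\varepsilon=\varepsilon'^{\,1/(53L)}$, and it is trivial in the excluded cases.

A quantity is called *negligible* if it is $O(d^{-C}\delta^c)$ with $C,c$ independent of $L$. We take $L$ so large that all negligible quantities below are at most $d$.

**Step 1: the range of $x$.** Let $v\in\{d,\delta\}$ and $t=1-v$. With $P$-probability at least $1-C\sqrt v$, we have $|V_t|\le v^{-1/4}$ and $\operatorname{Var}_P(S|\mathcal F_t)\ge v/2$. Given $\mathcal F_t$ the votes are independent, and $v^{-5/4}K^{-1/2}$ is small. On this event Kolmogorov's lower exponential bound [15] therefore gives $P(S>0|\mathcal F_t)\ge\exp(-Cv^{-3/2})$. From (4) we conclude

$$x(s)\le v^2x(1-v)\quad\Longrightarrow\quad\|Q-P\|_{{\rm TV},\mathcal F_s}\le C\sqrt v.\tag{15}$$

The premise must fail at $s=1-2\varepsilon$. There $P(V_s\le-\frac12)\ge\frac15$ by the central limit theorem, while $Q(V_s\le-\frac12)\le CA\varepsilon^{2/5}$ by (7), because $S>0$ under $Q$.

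Let $s_0$ be the last time with $x(s_0)\le d^2x(1-d)$, or $0$ if there is none. Rescale $x$ so that $x(s_0+)=1$. Then

$$s_0<1-2\varepsilon,\quad\|Q-P\|_{{\rm TV},\mathcal F_{s_0}}\le C\sqrt d,\quad x(1-d)\le d^{-2},\quad x(1-\delta)\le d^{-2}\delta^{-2}.\tag{16}$$

**Step 2: a variational principle.** Let $\mathcal G$ be the event that $|\langle V\rangle_t-t|\le\delta$ for all $t$. Under $P$, the process $\langle V\rangle$ is an average of $K$ independent quadratic variations of bounded martingales, and these have uniformly bounded exponential moments. Bernstein's inequality on a grid of mesh $\delta/2$ gives $P(\mathcal G^c)\le\exp(-2\delta^{-4})$.

We fix a history up to $s_0$ with

$$|V_{s_0}|\le1/d,\qquad P(\mathcal G^c|\mathcal F_{s_0})\le\exp(-\delta^{-4}).$$

This excludes probability at most $C\sqrt d$ under both $P$ and $Q$. Up to Eq. (18), all laws are conditioned on this history. By the entropy inequality, a law with relative entropy at most $\delta^{-3}$ violates $\mathcal G$ with probability at most $2\delta$.

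For a law $Q'$ with drifts $\beta_k\,dq_k$, write $|\beta|^2=\sum_k\beta_k^2\,dq_k$ and define

$$\mathcal C(Q')=\frac12E_{Q'}\int_{s_0}^1\frac{|\beta|^2}{x}=\int_{s_0}^1\frac{dD_t(Q'\|P)}{x(t)},$$

where $D_t$ is the relative entropy on $\mathcal F_t$. We need three properties of this cost.

1. The law $Q$ minimizes $\mathcal C$ among laws with $S>0$ almost surely. Indeed, (3) and the chain rule give $\mathcal C(Q')+\Psi_{s_0}=\int x^{-1}dD_t(Q'\|Q)$ for such laws.
2. We have $D_t(Q'\|P)\le x(t)\,\mathcal C(Q')$.
3. Conditioning on an event of probability $1-\theta$ raises $\mathcal C$ to at most $(\mathcal C+H(\theta))/(1-\theta)$, where $H$ is the binary entropy. This holds for each $D_t$, and $\mathcal C$ is a convex combination of the $D_t$ because $1/x$ decreases from $1$.

**Step 3: comparison with the scalar field.** Take $r_*=1-3\delta$ and $\hat x=\max(1,x)$, with $\hat x=1$ for $r\le0$. Let $r$ and $Y$ be $\langle V\rangle$ and $V$ shifted by constants. We say that a law *steers with* $(r,Y)$ if its drift is $\beta=\hat x(r)f(r,Y)\nabla V$. By the Dambis–Dubins–Schwarz theorem, $Y$ then solves (10) in the clock $r$.

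First steer with $(\langle V\rangle-\delta,\,V-\eta)$ until $r=r_*$ or $\mathcal G$ is violated, and use no drift afterwards. Steering ends by time $1-\delta$. While it lasts, $r\le t$ and so $\hat x(r)\le x(t)$. The cost is thus at most

$$\mathcal L:=-\psi\big(\langle V\rangle_{s_0}-\delta,\,V_{s_0}-\eta\big)\le d^{-3}.$$

By (16) the relative entropy is below $\delta^{-3}$. On $\mathcal G$ the steering ends with $V\ge\eta$, and at most $3\delta$ of quadratic variation remains. Hence $S\le0$ has negligible probability. Conditioning on $S>0$ gives

$$\mathcal C(Q)\le\mathcal L+\text{negligible}.\tag{17}$$

By (16) and (17), $Q$ also violates $\mathcal G$ before time $1-\delta$ only with negligible probability. By (7), the same is true of the event $\inf_{t\ge1-6\delta}V_t<-\eta/2$, after discarding a negligible set of histories. Let $Q'$ be $Q$ conditioned to avoid both events. It still satisfies (17).

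From now on $(r,Y)=(\langle V\rangle+\delta,\,V+\eta)$, with initial value $(r_0,Y_{r_0})$ at time $s_0$. Under $Q'$ the clock reaches $r_*$ before time $1-\delta$. Until then $\hat x(r)\ge x(t)$, and $Y\ge\eta/2$ once $r\ge r_*-\delta$. So $\psi(r,Y)$ ends at zero.

Itô's formula reads $d\psi=f\,dV-\frac12\hat xf^2\,d\langle V\rangle$. Completing the square gives

$$\mathcal C(Q')\ge-\psi(r_0,Y_{r_0})+\frac12E_{Q'}\int_{r\le r_*}\frac{|\beta-\hat xf\nabla V|^2}{\hat x}.\tag{18}$$

By (12), (16) and the equation for $\psi$, the first term differs negligibly from $\mathcal L$. The second term is therefore negligible.

Define $\hat Q$ as follows. It equals $P$ up to $s_0$. It then steers with $(r,Y)$ until the time $\hat t$ at which $r=r_1:=r_*-d$ or $\mathcal G$ is violated, and it has no drift afterwards. On $\mathcal G$ we have $\hat t\ge1-2d$.

Since $\hat x\le d^{-2}$ up to $r_1$, we have $D(\hat Q\|P)\le\delta^{-3}$. For the same reason, (18) shows that the relative entropy of $Q'$ with respect to $\hat Q$ on $\mathcal F_{\hat t}$ is negligible for each retained history. Pinsker's inequality and (16) give, for the unconditioned laws,

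$$\|Q-\hat Q\|_{{\rm TV},\mathcal F_{\hat t}}\le C\sqrt d.\tag{19}$$

Couple the two laws so that the paths agree up to $\hat t$ outside an event of this probability. Below, $h$ and $S$ belong to the $Q$-path and $Y$ to the $\hat Q$-path. After $\hat t$ we continue $Y$ as a solution of (10) with independent noise. If $\mathcal G$ is violated before $s_0$, we instead start $Y$ from $0$ at time $r_*-\varepsilon$.

**Step 4: the integral in (13).** Fix $r\in\mathcal I$ and put $\rho=d^2$. Under $\hat Q$,

$$O^r_{\hat t}=m^r+\int_{s_0}^{\hat t}\hat xf\,d\langle O^r,V\rangle,$$

where $m^r$ is the value at $\hat t$ of a centered martingale with quadratic variation $\langle O^r\rangle$.

The argument of Step 2 applies also to $\langle O^r\rangle$ and $\langle O^r+V\rangle$. So, outside negligible probability, $\langle O^r\rangle\le Cv$ and $\langle O^r,V\rangle$ stays within $2\delta$ of $\int_0^{\langle V\rangle+\delta}\kappa_r$.

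We integrate this error by parts. The function $\hat x$ is monotone and at most $d^{-2}$, and $f$ is a martingale of $L^2$ norm at most $d^{-C}$ by (12). Hence, up to an error negligible in $L^1$ on this event, Lemma 2 gives

$$O^r_{\hat t}-m^r=\int_{r_0}^{r_1}\hat xf\kappa_r\ge0.3\int_r^{r_1}\hat xf=0.3\,\big[Y_{r_1}-Y_r-(B_{r_1}-B_r)\big].$$

By (6), (7) and (19), outside probability $C\varepsilon^4$ we have

$$|O^r_{\hat t}-O^r(h^\rho)|\le\varepsilon,\qquad|Y_{r_1}-S|\le\varepsilon/4.\tag{20}$$

Since $S>0$, it follows that outside probability $C\varepsilon^4$,

$$(Y_r)_-\le C\big(|O^r(h^\rho)|+|m^r|+|B_{r_1}-B_r|+\varepsilon\big).\tag{21}$$

On the event where this holds, the last three terms contribute at most $Cv$ to the second moment. The drift of $Y$ is nonnegative, so $E(Y_r)_-^4\le C$. An exceptional event of probability $C\varepsilon^4$ therefore contributes at most $C\varepsilon^2\le Cv$.

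It remains to bound $\Xi^2=\int_{\mathcal I}O^r(h^\rho)^2\,dr/v^2$. Under $\gamma$, the function $r\mapsto O^r/\sqrt v$ is a sum of $K$ independent centered vectors in $L^2(\mathcal I,dr/v)$, each of norm at most $b=1/(\varepsilon\sqrt K)$. Its norm is $\Xi$, and $E\,\Xi^2\le CT$.

The intervals $I_k^r$ are nested, so the covariance kernel lies between $0$ and $C\min(v,v')/\sqrt{vv'}$. The covariance operator thus has norm at most $C$. Talagrand's inequality [16] gives, for $z>0$,

$$\gamma\big(\Xi>C(\sqrt T+\sqrt z+bz)\big)\le e^{-z}.$$

Hence $\ln E_\gamma\exp[c\min(\Xi^2,b^{-2})]\le CT$, and (5) yields $E_Q\min(\Xi^2,b^{-2})\le CAT$. In particular $Q(\Xi>1/b)\le\varepsilon^4$, and we add this event to the exceptional one. Integrating the square of (21) gives

$$\int_{\mathcal I}E\big[(Y_r)_-^2\big]\frac{dr}{v^2}\le CAT .$$

Lemma 3, averaged over the starting point, now gives $\operatorname{Prob}(Y_{r_*}\le\varepsilon)\le CA/T$. By (20) and (11), the event $S\le\varepsilon/2$ implies $Y_{r_*}\le\varepsilon$ outside probability $C\varepsilon^4$. This proves (14), and with it part (b). ∎

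We can now return to the correlation coefficients.

**Corollary.** *Uniformly in $\alpha_0\le\alpha<\alpha_c(K)$, and hence also in the saturation limit,*

$$|c_K|\le p(S=K^{-1/2})\le\frac C{\ln K}.$$

*In the same range of loads, for all sufficiently large odd $K$,*

$$\sqrt K\,c_1\ge\frac1{\sqrt{2\pi}}+c,\qquad Kc_2\ge-\frac12+c .$$

*Proof.* Let $p_j$ be the probability of $j$ positive votes. By (a), the ratio $p_j/\binom Kj$ is nonincreasing for $j>K/2$, and hence so is $p_j$. The alternating sum $c_K=\sum_j(-1)^{K-j}p_j$ is bounded in modulus by its first term, to which (1) applies.

Also by (a), $p$ is the sum of the weight $2^{-K}$ on each legal IR and a nonnegative remainder of mass $1/2$. By (1) there is a universal $\varepsilon_0>0$ with $p(S\le\varepsilon_0)\le1/4$ for large $K$. Therefore

$$ES\ge ES^0_++\varepsilon_0/4,\qquad ES^2\ge\tfrac12+\varepsilon_0^2/4 .$$

These are the claims for $c_1$ and $c_2$. ∎

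The three corrections have the same directions as those found numerically for $K=3$ in [3]. Table I compares them with (9).

**TABLE I.** Saturated COMMITTEE machine at large $K$.

| Quantity | RS limit | Proved here |
|---|---|---|
| Fraction of bare majorities | $1/2$ | $\le C/\ln K$ |
| $\lvert c_K\rvert$ | $1/2$ | $\le C/\ln K$ |
| $\sqrt K\,c_1$ | $1/\sqrt{2\pi}$ | $\ge1/\sqrt{2\pi}+c$ |
| $Kc_2$ | $-1/2$ | $\ge-1/2+c$ |

## IV. Summary

We have bounded the weight of narrow majorities in uniformly drawn solutions of the tree COMMITTEE machine with Gaussian inputs, taking $N\to\infty$ before $K\to\infty$. The bound holds up to the load at which the entropy diverges. No number of RSB steps is assumed, and the overlaps need not be the same for all hidden units.

RS predicts a $\delta$ peak of weight $1/2$ in the normalized vote of a wide saturated committee. This peak is absent, and the highest correlation coefficient vanishes with it. The near agreement between RS and RSB found for $K=3$ thus does not extend to many hidden units.

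We have not proved a lower bound of order $1/\ln K$. A formal scaling solution of the continuous RSB equations, with $x\propto(1-q)^{-1/4}$ up to logarithms, suggests that this order is exact, with about $9N/\ln K$ bare majorities at saturation. This is only a conjecture.

## Appendix A: Cavity calculation

Here we prove the Proposition. Constants may now depend on $K$, $\alpha$ and $C_0$. We work along a subsequence that defines $p$.

We use the following result of Panchenko [9, Theorems 2–4 and Sec. 5]; see [17] for products of spheres. Add to a Hamiltonian the independent Gaussian perturbation $\mathcal H$ of [9, Sec. 3], with amplitude $N^{3/8}$. Suppose that the perturbed $\ln Z$ has fluctuations $O(\sqrt N)$, uniformly in the parameters of the perturbation. Then these parameters can be chosen so that every limit of the joint array of the $K$ overlaps is a weak limit of arrays from finite Ruelle cascades. In these arrays all $K$ overlaps are nonnegative, nondecreasing functions of the depth of the common ancestor.

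By Dudley's bound and Gaussian concentration, $\sup|\mathcal H|\le CN^{7/8}$ outside probability $e^{-N}$.

Put $\lambda=N^{-1/16}$. Let $\mu_M$ be the probability measure on the couplings with weight

$$\Big[\prod_{\nu\le M}\Theta(S^\nu)\,e^{\lambda F(\tau^\nu)}+e^{-2C_0N}\Big]e^{\mathcal H},$$

and let $Z_M$ be its normalization. When $Z\ge e^{-C_0N}$, the second term carries vanishing mass.

**The tilt.** Let $\mathcal N=\sum_\nu F(\tau^\nu)$, and let $\bar{\mathcal N}$ be its mean over uniform solutions. By Jensen's inequality, with probability tending to one,

$$\mu_M(\mathcal N\le\bar{\mathcal N}-\theta N)\le e^{-\lambda\theta N+2\sup|\mathcal H|}+o(1)\to0$$

for every $\theta>0$. The patterns are exchangeable, so

$$\liminf E\,\mu_M\big(F(\tau^M)\big)\ge\sum_\tau p(\tau)F(\tau).\tag{A1}$$

**Adding one pattern.** The density of $\mu_{M-1}$ is at most $e^{CN}$. By the volume of spherical caps, there is $\eta_0>0$ such that two replicas have all overlaps below $1-\eta_0$, outside probability $Ce^{-N}$.

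Draw $m=(2l)^K$ replicas and split them into groups of $l$. By Slepian's inequality, a group contains a replica with $h_1^M>0$ outside probability $Cl^{-c}$. By Markov's inequality, at least half of the groups do so, outside twice this probability. Keep $m/(2l)$ such replicas and repeat with the independent inputs of units $2,\dots,K$. A legal replica remains at the end.

If $\mu_{M-1}(S^M>0)\le1/(2m)$, then with probability at least $1/2$ no replica is legal. Therefore

$$\operatorname{Prob}\big(\mu_{M-1}(S^M>0)\le y\big)\le Cy^c+Cy^{-2}e^{-N}.\tag{A2}$$

The ratio $Z_M/Z_{M-1}$ lies between $\max\{\mu_{M-1}(S^M>0),e^{-CN}\}$ and $e^\lambda$. By (A2) its logarithm has a bounded second moment. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\ln Z_M\le CN$, and likewise for $Z_{M-1}$. Panchenko's result therefore applies to $\mu_{M-1}$.

**The field distribution.** For a bounded function $G$,

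$$E\,\mu_M\big(G(h^M)\big)=E\,\frac{\mu_{M-1}\big(G(h^M)\Theta(S^M)\big)}{\mu_{M-1}\big(\Theta(S^M)\big)}+o(1).\tag{A3}$$

By (A2) we may approximate the reciprocal of the denominator by polynomials. Given the replicas, the fields are Gaussian, with the overlaps as covariances. For almost everywhere continuous $G$, the right side of (A3) is thus a continuous functional of the law of the overlap array.

The approximating cascades can be chosen with overlaps at most $1-\eta_0$, so they satisfy (A2) without its last term. For such a cascade the ratio in (A3) equals $E_QG(h)$, by the standard change of density for Ruelle cascades [10]. The last step has $x_m=1$ and carries the remaining variance of the fields. A first step with $x=0$ is approximated by a small positive value.

A limit law of $h^M$ under $E\mu_M$ is consequently a weak limit of cascade laws. These laws have uniformly sub-Gaussian tails, since $Q(|h|>t)\le Cy^c+\gamma(|h|>t)/y$ for all $y>0$. So the relative entropy of $h^\rho$ converges along the approximation, for each $\rho>0$.

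**The entropy bound.** Draw $\mathbf J$ from $\mu_M$ and put $\mathbf J_k'=\sqrt{1-\rho}\,\mathbf J_k+\sqrt{\rho K/N}\,\mathbf z_k$, with $\mathbf z_k$ standard Gaussian. Given $\mathbf J$, the relative entropy of $\mathbf J'$ with respect to the centered Gaussian of variance $K/N$ is $(N/2)\ln(1/\rho)$. By convexity, the same bound holds for the joint law of $\mathbf J'$ and the inputs, relative to a product of Gaussians.

Under this product the fields $\mathbf J_k'\cdot\boldsymbol\xi_k^\nu/|\mathbf J_k'|$ are independent standard Gaussians. By data processing, superadditivity and exchangeability, the fields of one pattern have relative entropy at most $(N/2M)\ln(1/\rho)$.

These fields converge in law to $h^\rho$. By lower semicontinuity, the limit has relative entropy at most $\ln(1/\rho)/(2\alpha)$.

The entropy is monotone in $\rho$, so (5) needs to be checked only at finitely many dyadic values. A sufficiently close cascade therefore satisfies (5), and by (A1) also the required bound on $E_QF$. ∎

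## Appendix B: A load below capacity for all $K$

We prove part (c) by choosing the units one after another, in the spirit of boosting by majority [18]. Let $n=N/K$, and let $\alpha$ be a small universal constant.

As target we take the distribution $\Pi(\tau)\propto(\sum_k\tau_k)_+^2$. Let $b_k=E_\Pi[\tau_k|\tau_1,\dots,\tau_{k-1}]$. Conditioning on all other votes and using Jensen's inequality gives

$$E_\Pi b_k^2\le\frac1K\max_{j=0,2,4,\dots}\frac{[(j+1)^2-(j-1)_+^2]^2}{(j+1)^2+(j-1)_+^2}\le\frac8K .$$

Suppose that the first $k-1$ votes of every pattern lie in the support of the corresponding marginal of $\Pi$, and that their empirical distribution converges to it. The resulting biases $b^\nu$ are independent of the inputs of unit $k$. With probability tending to one, $\sum_\nu(b^\nu)^2\le9\alpha n$.

Call a pattern *hard* if $|b^\nu|>1/2$. There are at most $36\alpha n$ hard patterns. For each, draw a target sign with mean $b^\nu$ and put $t_\nu=0$. For the others put $t_\nu=\Phi^{-1}\big((1+b^\nu)/2\big)$, so that $|t_\nu|\le2|b^\nu|$.

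Split the receptive field of unit $k$ into two halves. On the first, of dimension $n'$, use the Hebb vector $\sum_\nu t_\nu\boldsymbol\xi^\nu/n'$. By rotation invariance its fields are $t_\nu+\omega z_\nu$, up to an error $o(\sqrt n)$ in Euclidean norm. Here the $z_\nu$ are independent standard Gaussians and $\omega^2=|t|^2/n'\le C\alpha$.

On the second half take the shortest vector that makes the total fields of the hard patterns equal to their targets. Their input matrix has smallest singular value at least $c\sqrt n$, so this vector has squared length at most $C\alpha$. Add a component orthogonal to the hard inputs, and independent of the other inputs of this half, to raise the squared length to $1-\omega^2$.

The other patterns thereby receive independent Gaussian fields of variance $1-\omega^2$. Asymptotically their votes are positive with frequency $\Phi(t_\nu)=(1+b^\nu)/2$. Every forced vote, $b^\nu=\pm1$, is realized exactly. This completes the induction, and after $K$ steps all patterns are legal.

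It remains to bound the volume. With probability tending to one, $|\mathbf J_k|\le2$ and $\sum_\nu\ln_+(1/|h_k^\nu|)\le CN$. A vector $\mathbf J_k+\mathbf w$ gives the same votes whenever $|\mathbf w\cdot\boldsymbol\xi_k^\nu|<|h_k^\nu|$ for all $\nu$.

Under the centered Gaussian of variance $1/n$, this symmetric set of $\mathbf w$ has measure at least $e^{-CN}$, by Šidák's inequality [19]. Shifting it by $\mathbf J_k$ costs at most a factor $e^{-2n}$. The Gaussian measure of a cone equals its normalized spherical volume, so $Z\ge e^{-CKN}$ with probability tending to one. ∎
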